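# A Dyson Equation for Spiked Tensors with Correlated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goulart, Couillet and Comon obtained a scalar fixed-point equation for the value and the alignment of a critical point in the rank-one spiked tensor model. Their theorem requires white noise, and it assumes that a convergent, spectrally separated sequence of critical points exists.

We treat Gaussian noise with an arbitrary bounded covariance and make no such assumption. The scalar equation becomes a closed system that couples a matrix Dyson equation to the mean and covariance of the estimator. Above a signal strength depending only on the order of the tensor, this system describes the best rank-one approximation with error $O(\sqrt{\log N/N})$. When the covariance is also bounded below, we find its exact range of validity: the estimator continues to weaker signals as a well-conditioned local maximum if and only if the system has a stable path of solutions. In that range we also identify the joint law of the maximum and the data. For white noise, the range is precisely the one in which the scalar equation has an admissible solution.

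## 1 Introduction

Noise in multiway data is seldom white. Entries have unequal variances and are correlated along and across modes. For matrices, the effect of such structure on the spectrum is described by the matrix Dyson equation. This paper develops a counterpart for the leading eigenpair of the spiked tensor

$$Y=\lambda\,x^{\otimes d}+Z,\qquad Z=W/\sqrt N. \tag{1}$$

Here $d\ge3$, the unit vector $x\in\mathbb R^N$ is deterministic, and $W$ is a centered symmetric Gaussian tensor with covariance $\Sigma$.

**Performance of the best rank-one approximation.** Let $\hat x$ maximize $\langle Y,v^{\otimes d}\rangle$ over the unit sphere, with $\langle x,\hat x\rangle\ge0$ if $d$ is even. For white noise ($\Sigma=I$) this is the maximum likelihood estimator. We ask two questions.

1. How do $\hat x$ and its value depend on $\Sigma$?
2. As $\lambda$ decreases, how long does this maximum survive as a well-conditioned local maximum?

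**Related work.** The white model was introduced by Richard and Montanari (2014). Jagannath, Lopatto and Miolane (2020) found its statistical threshold $\lambda_c(d)$ and the limiting value and alignment of $\hat x$. They also exhibited a lower threshold $\lambda_s(d)$, above which the likelihood maximized at fixed alignment has an informative local maximum. Ben Arous et al. (2019) and Ros et al. (2019) studied the landscape by Kac–Rice methods.

Our starting point is Theorem 3 of Goulart, Couillet and Comon (2021), hereafter GCC. Let $\Sigma=I$ and $\beta_d=2/\sqrt{d(d-1)}$, and let $m_d$ be the Stieltjes transform of the semicircle law on $[-\beta_d,\beta_d]$. The theorem supposes that some sequence of critical points has limiting alignment $\alpha>0$ and limiting value $\mu>(d-1)\beta_d$. It concludes that

$$\mu=\lambda\alpha^d-\tfrac1{d-1}\,m_d\big(\tfrac\mu{d-1}\big),\qquad \lambda\alpha^{d-2}=\mu+\tfrac1d\,m_d\big(\tfrac\mu{d-1}\big). \tag{2}$$

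GCC conjectured that (2) agrees with the formulas of Jagannath et al. for all $d$. Their method has since been applied, still with white noise, to asymmetric tensors (Seddik, Guillaud and Couillet, 2021) and to several spikes (Qi and Decurninge, 2025).

Other results go beyond white Gaussian noise but keep independent entries. Sawhney and Sellke (2024) proved universality of the ground state energy. Dai and Wang (2026) determined the injective norm under a variance profile up to constant factors. Closest to this paper, Huang and Sellke (2023) found the exact topologically trivial phase of multi-species spherical spin glasses. Their variances are constant on finitely many blocks, and their domain is a product of spheres. Sharp results for general covariances are available for matrices (Helton, Rashidi Far and Speicher, 2007; Ajanki, Erdős and Krüger, 2019; Bandeira, Boedihardjo and van Handel, 2023). We know of no corresponding description of tensor eigenpairs.

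**Summary of contributions.** Theorem 4 answers the first question for strong signals, with no structural assumption on $\Sigma$. Theorem 7 answers the second by a necessary and sufficient deterministic criterion. It also shows that the maximum is close to a Gaussian vector. Corollary 8 specializes these results to white noise, where they give an unconditional form of the theorem of GCC and their conjectured identity.

The proofs draw on several known ideas. Applying Stein's lemma to contractions along eigenvectors is due to GCC. Following a critical point as the signal weakens is the "state following" of spin glass theory. It is used by Huang and Sellke (2023), who also express log-determinants through a Dyson equation. Passing from a planted model to the original one at subexponential cost goes back to Achlioptas and Coja-Oghlan (2008).

## 2 Preliminaries and main results

### 2.1 Tensors, eigenpairs and gaps

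Throughout, $p=d-1$, and $Yv^j$ is the $j$-fold contraction of $Y$ with $v$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the operator norm. For $N\times N$ matrices, $\|A\|_2=N^{-1/2}\|A\|_F$. For a symmetric tensor, $\|Y\|=\max_{|v|=1}|Yv^d|$. By Banach's theorem this also bounds the contraction of $Y$ with any $d$ unit vectors.

The critical points of $v\mapsto Yv^d$ on the sphere are the eigenvectors of $Y$, that is, the unit vectors with $Yv^p=\nu v$ for some $\nu$. For any unit $v$, let $H(Y,v)$ be the compression to $v^\perp$ of $(Yv^d)I-pYv^{d-2}$. The spherical Hessian at $v$ is $-dH(Y,v)$. The *gap* $\Delta(Y,v)$ is the least eigenvalue of $H(Y,v)$. Rotating $v'$ to $v$ shows that

$$|\Delta(Y,v)-\Delta(Y',v')|\le K_d\big(\|Y-Y'\|+\|Y\|\,|v-v'|\big). \tag{3}$$

### 2.2 Gaussian tensors with general covariance

The covariance is defined by $\operatorname{Var}\langle W,T\rangle=\langle T,\Sigma T\rangle$. We normalize it so that $0\preceq\Sigma\preceq I$ on symmetric tensors, and extend it by zero on their orthogonal complement. Both $\Sigma$ and $x$ may depend on $N$ arbitrarily. Write $Z=\sum_k\xi_kA_k$ with $\xi$ a standard Gaussian vector. Then

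$$\sum_k\langle A_k,T\rangle^2\le\frac{\|T\|_F^2}N,\qquad\Big\|\sum_kc_kA_k\Big\|_F\le\frac{|c|}{\sqrt N}. \tag{4}$$

On the sphere, $\mathbb E(Zv^d-Zw^d)^2\le d|v-w|^2/N$. The Sudakov–Fernique inequality and Gaussian concentration therefore give

$$\mathbb P(\|Z\|>\sqrt d+1)\le2e^{-N/2}. \tag{5}$$

For $v\in\mathbb R^N$, put $M_k=A_kv^{d-2}$ and $f_k=A_kv^p$. For a matrix $G$, define

$$V(v)=N\sum_kf_kf_k^{\mathsf T},\qquad S_v[G]=p^2\sum_kM_kGM_k,\qquad F_G(v)=\tfrac1pS_v[G]\,v.$$

These are polynomials in $v$ determined by $\Sigma$. Given $a\in\mathbb R^N$ and $C\succeq0$, let $\gamma\sim\mathcal N(a,C/N)$ and set

$$\bar V=\mathbb EV(\gamma),\qquad\bar S[G]=\mathbb ES_\gamma[G],\qquad\bar F_G=\mathbb EF_G(\gamma).$$

### 2.3 The informative branch

Let $b=\sqrt d+4$. The constant $\lambda_0=\lambda_0(d)\ge24db$ is fixed in Section 4.3. The two lemmas below are deterministic and are proved in Appendix A.

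**Lemma 1.** *Let $\lambda\ge\lambda_0$ and $\|Z\|,\|Z'\|\le b$. Then $\hat x$ is the only eigenvector of $Y$ in the cap $\mathcal C=\{v:\langle x,v\rangle\ge1-\frac1{12d}\}$. Moreover,*

$$\Delta(Y,\hat x)\ge\lambda/2,\qquad|\hat x-x|^2\le4b/\lambda,\qquad|\hat x(Z)-\hat x(Z')|\le2\|Z-Z'\|/\lambda.$$

**Definition 2** (Informative branch). Fix $\lambda_2\ge\lambda_0$. For $\|Z\|\le b$, start from $u_{\lambda_2}=\hat x$ and decrease $\lambda$ with $Z$ fixed. The implicit function theorem continues the eigenvector $u_\lambda(Z)$ uniquely as long as its gap is positive. Let $\Gamma_\lambda(Z)$ be the smallest gap met on $[\lambda,\lambda_2]$. Set $\Gamma_\lambda(Z)=0$ if the branch does not reach $\lambda$ or if $\|Z\|>b$.

**Lemma 3.** *For each $\delta>0$ there are $r\in(0,1)$ and $K$, depending only on $(d,\delta,\lambda_2)$, with the following property. Suppose that $\lambda,\lambda'\in(0,\lambda_2]$, $\Gamma_\lambda(Z)\ge\delta$, $\|Z'\|\le b$ and $\epsilon:=\|Z-Z'\|+|\lambda-\lambda'|\le r$. Then*

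$$\Gamma_{\lambda'}(Z')\ge\delta/2,\qquad|u_{\lambda'}(Z')-u_\lambda(Z)|\le K\epsilon.$$

*Any eigenvector of $\lambda'x^{\otimes d}+Z'$ within distance $r$ of $u_\lambda(Z)$ equals $u_{\lambda'}(Z')$.*

### 2.4 Main results

#### 2.4.1 The fixed-point system

The unknown is $\theta=(\mu,a,C,G)$, consisting of a number, a vector and two positive semidefinite matrices. The system is

$$\begin{aligned}
&\text{(a)}\quad(\mu I-\bar S[G])\,G=I, &&\text{(b)}\quad C=G\bar VG,\\
&\text{(c)}\quad\mu a=\lambda\langle x,a\rangle^px+\bar F_G,\qquad &&\text{(d)}\quad|a|^2+\tfrac1N\operatorname{tr}C=1.
\end{aligned} \tag{6}$$

We measure numbers and vectors by $|\cdot|$ and matrices by $\|\cdot\|_2$. Summing over the four components defines $\operatorname{dist}(\theta,\theta')$. Summing the errors in the four equations defines the residual $\operatorname{Res}(\theta)$. Put $\varepsilon_N=\sqrt{\log N/N}$.

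**Theorem 4.** *Let $\lambda\ge\lambda_0$, $N\ge2$ and $0\preceq\Sigma\preceq I$. System (6) has exactly one solution $\theta^*_\lambda=(\mu^*,a^*,C^*,G^*)$ in*

$$\mathcal U=\{\mu>0,\ |a-x|\le\tfrac12,\ 0\preceq C\preceq\tfrac12I,\ 0\preceq G\preceq I\}.$$

*There are $K,c>0$, depending only on $(d,\lambda)$, such that*

$$|\mathbb E\hat x-a^*|+\|N\operatorname{Cov}\hat x-C^*\|_2\le K\varepsilon_N$$

*and, for $0<t\le1$,*

$$\mathbb P\big(|Y\hat x^d-\mu^*|+|\langle x,\hat x-a^*\rangle|>K\varepsilon_N+t\big)\le Ke^{-cNt^2}.$$

#### 2.4.2 The exact range of validity

For weaker signals we only ask that (6) hold asymptotically. This lets us ignore perturbations of bounded rank.

**Definition 5** (Asymptotic solution). A sequence $\theta$, indexed by $N$, is an *asymptotic solution with bound $L$* if the following hold.

- $\operatorname{Res}(\theta)\to0$, $|\mu|\le L$, $|a|\le L$ and $L^{-1}I\preceq C\preceq LI$.
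- $G=G_0$, where $G_z=\int(s+z)^{-1}\,\Omega(ds)$. Here $\Omega$ is a measure on $[1/L,L]$ with values in real positive semidefinite matrices and total mass $I$.
- For each fixed $z$ with $\Re z\ge0$,

$$\big\|\big((\mu+z)I-\bar S[G_z]\big)G_z-I\big\|_2\to0. \tag{7}$$

The last two conditions make the usual choice of root in the Dyson equation.

Suppose now that $\Sigma\succeq\kappa I$ on symmetric tensors, for a fixed $\kappa>0$. The *planted model* of $\theta$ is obtained in two steps. First draw $\gamma\sim\mathcal N(a,C/N)$ and set $v=\gamma/|\gamma|$. Then, with $v$ fixed, draw $Y^\circ$ from the law (1) conditioned on the linear equation $Yv^p=\mu v$. Put

$$\bar\Delta(\theta)=\mathbb E\,\Delta(Y^\circ,v).$$

Given $v$, the matrix $H(Y^\circ,v)$ is Gaussian with explicit mean and covariance; see (16). Thus $\bar\Delta$ involves only the spectral edge of an ordinary random matrix.

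**Definition 6** (Stable path). A *path* on $[\lambda_1,\lambda_2]$ is a family $\theta_\lambda=(\mu_\lambda,a_\lambda,C_\lambda,G_\lambda)$ of asymptotic solutions with a common bound, such that

$$\operatorname{dist}(\theta_{\lambda_2},\theta^*_{\lambda_2})\to0,\qquad\limsup_N\operatorname{dist}(\theta_\lambda,\theta_{\lambda'})\le\omega(|\lambda-\lambda'|)$$

for some function $\omega$ with $\omega(0+)=0$. The path is *stable* if $\inf_\lambda\liminf_N\bar\Delta(\theta_\lambda)>0$.

**Theorem 7.** *Let $\kappa I\preceq\Sigma\preceq I$, $\lambda_2\ge\lambda_0$ and $0<\lambda_1\le\lambda_2$. The following are equivalent.*

*(i) For some $\delta>0$, $\liminf_N\mathbb P(\Gamma_{\lambda_1}\ge\delta)>0$.*

*(ii) System (6) has a stable path on $[\lambda_1,\lambda_2]$.*

*In that case $\mathbb P(\Gamma_{\lambda_1}\ge\delta')\ge1-Ke^{-cN}$ for some $\delta',K,c>0$. For every stable path and every $\lambda\in[\lambda_1,\lambda_2]$, almost surely,*

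$$Yu_\lambda^d-\mu_\lambda\to0,\qquad\langle x,u_\lambda-a_\lambda\rangle\to0,\qquad\Delta(Y,u_\lambda)-\bar\Delta(\theta_\lambda)\to0. \tag{8}$$

*Furthermore, model (1) can be coupled with the planted model of $\theta_\lambda$ so that*

$$|u_\lambda-\gamma|+\|Y-Y^\circ\|_F\to0\quad\text{in probability.} \tag{9}$$

The Frobenius norm in (9) is not normalized, while $\|Y\|_F$ has order $N^{(d-1)/2}$. In particular, (9) locates every eigenvalue of the contraction $Yu_\lambda^{d-2}$ up to $o(1)$, including any outliers. The choice $\lambda_1=\lambda_2$ gives (9) for $\hat x$ at every $\lambda\ge\lambda_0$.

#### 2.4.3 White noise

Let $\lambda_s^2=p^p/\big(d(d-2)^{d-2}\big)$. The function $q^{d-2}(1-q)$ decreases on $(\frac{d-2}{d-1},1)$. Hence

$$d\lambda^2q^{d-2}(1-q)=1 \tag{10}$$

has a root $q$ in this interval exactly when $\lambda>\lambda_s$, and the root is unique. Put $g=\sqrt{d(1-q)}$ and $\mu=1/g+pg/d$.

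**Corollary 8.** *Let $\Sigma=I$. The conditions of Theorem 7 hold if and only if $\lambda_1>\lambda_s$. For $\lambda_s<\lambda\le\lambda_2$, almost surely,*

$$\langle x,u_\lambda\rangle\to\sqrt q,\qquad Yu_\lambda^d\to\mu,\qquad\Delta(Y,u_\lambda)\to\mu-(d-1)\beta_d>0.$$

*For $\lambda>\lambda_s$, the pair $(\sqrt q,\mu)$ is the only solution of (2) with positive alignment and value above $(d-1)\beta_d$. For $\lambda\le\lambda_s$ there is no such solution. For $\lambda>\lambda_c$, the pair equals the limits found by Jagannath et al.*

## 3 Rank-one approximation under separable and white noise

### 3.1 Separable covariance

Take $\Sigma=D^{\otimes d}$ with $0\preceq D\preceq I$, and let $\chi=\langle a,Da\rangle+\frac1N\operatorname{tr}DC$. Covariances of entries of $W$ are averages over permutations of products of entries of $D$. In $S_v[G]$, the permutations that do not pair the two indices of $G$ contribute $O(1/N)$ in operator norm. Also $\langle\gamma,D\gamma\rangle$ concentrates at $\chi$. For bounded $a$, $\|C\|$ and $\|G\|$, counting the remaining permutations gives

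$$\bar V=\tfrac1d\chi^pD+o(1),\qquad\bar S[G]=sD+o(1),\qquad\bar F_G=sDa+o(1), \tag{11}$$

where $s=\frac pd\chi^{d-2}\frac1N\operatorname{tr}DG$ and matrix errors are measured in $\|\cdot\|_2$. To leading order, (6a)–(6c) become

$$G=(\mu I-sD)^{-1},\qquad C=\tfrac1d\chi^pGDG,\qquad a=\lambda\alpha^pGx,\qquad\alpha=\langle x,a\rangle.$$

Only the four scalars $\mu,\alpha,s,\chi$ remain unknown.

### 3.2 Proof of Corollary 8

Let $\lambda>\lambda_s$ and $\sigma^2=p/d$, so that $2\sigma=(d-1)\beta_d$. Equation (10) reads $\lambda q^{(d-2)/2}g=1$, and $q>\frac{d-2}{d-1}$ means $g<1/\sigma$. Thus $\mu=1/g+\sigma^2g>2\sigma$.

Take $\theta_\lambda=(\mu,\sqrt q\,x,(1-q)I,gI)$. Let $\Omega$ be $I$ times the semicircle law on $[\mu-2\sigma,\mu+2\sigma]$. By (11) with $D=I$, this is an asymptotic solution, and it is continuous in $\lambda$. Since $g\le\sqrt e/\lambda$, we have $\theta_{\lambda_2}\in\mathcal U$. The error bound (15) below gives $\operatorname{dist}(\theta_{\lambda_2},\theta^*_{\lambda_2})\to0$. So we have a path whenever $\lambda_1>\lambda_s$.

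For fixed $v$, the compression of $pZv^{d-2}$ to $v^\perp$ is a GOE matrix with off-diagonal variance $\sigma^2/N$. It is independent of $Zv^p$, so planting does not change it. The signal adds a rank-one term whose norm tends to $p\lambda q^{(d-2)/2}(1-q)=\sigma^2g<\sigma$. Such a term leaves the limiting top eigenvalue at $2\sigma$ (Benaych-Georges and Nadakuditi, 2011). Hence $\bar\Delta(\theta_\lambda)\to\mu-2\sigma$, the path is stable, and Theorem 7 gives the three limits. The limiting gap tends to zero as $\lambda\downarrow\lambda_s$, so (i) fails when $\lambda_1\le\lambda_s$.

Now take any $\mu>2\sigma$ and define $g=-m_d(\mu/p)/p$. Then $0<g<1/\sigma$ and $\mu=1/g+\sigma^2g$. Equations (2) become $\lambda\alpha^{d-2}g=1$ and $\alpha^2=1-g^2/d$. These are equivalent to (10) with $q=\alpha^2\in(\frac{d-2}{d-1},1)$.

Finally, for $\lambda>\lambda_c$, the squared alignment found by Jagannath et al. is the positive maximizer of $\lambda^2t^d+\log(1-t)+t$. The derivative of this function is $\frac t{1-t}\big(d\lambda^2t^{d-2}(1-t)-1\big)$, so $q$ is its only positive local maximizer. Their limiting value is $\sqrt d\,(1+\lambda^2q^p)/\sqrt{1+d\lambda^2q^p}$. By (10) this equals $g+q/g=\mu$. ∎

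### 3.3 Discussion

GCC ask why (2) singles out one critical point, although all critical points satisfy the eigenvalue equation. Gaussian integration by parts requires absolute continuity, and an arbitrary selection of critical points may jump as the noise varies. The informative branch is Lipschitz in the noise, and this is what our derivation uses. We make no assertion about other selections.

Two limitations remain. Below $\lambda_0$, Theorem 7 concerns a local maximum, and we do not determine for general $\Sigma$ when it is global. We also do not treat non-Gaussian noise.

## 4 Proof of the main results

We first show that a well-conditioned branch produces a solution of (6). We then show that a solution of (6) produces a planted model close to the true one.

**Notational conventions.** The constants $K,c$ do not depend on $N$, and depend on $\Sigma$ only through $\kappa$ where that bound is assumed. The symbols $O_F$, $O_2$ and $O_{L^2}$ denote bounds in $\|\cdot\|_F$, in $\|\cdot\|_2$ and in mean square. "With high probability" means with probability tending to one. Appendix C lists the Gaussian tools.

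### 4.1 Polynomials of a concentrated vector

The following two lemmas are proved in Appendix B.

**Lemma 9.** *Let $u\in\mathbb R^N$ be an $L/\sqrt N$-Lipschitz function of a standard Gaussian vector, with mean $a$, $|a|\le L$, and covariance $C/N$. Let $\gamma\sim\mathcal N(a,C/N)$. Let $T$ be a linear map between tensor powers of $\mathbb R^N$ of fixed orders, with $\|T\|\le1$.*

*(i) If $\phi(v)=\langle v^{\otimes j},Tv^{\otimes l}\rangle$, then $|\mathbb E\phi(u)-\mathbb E\phi(\gamma)|\le K/\sqrt N$. For bounded $|a|$ and $\|C\|$, the map $(a,C)\mapsto\mathbb E\phi(\gamma)$ is $K$-Lipschitz for $|\cdot|$ and $\|\cdot\|_2$.*

*(ii) If $\Phi(v)=(I\otimes v^{\otimes j})^{\mathsf T}T(I\otimes v^{\otimes l})$, then $\mathbb E\|\Phi(u)-\mathbb E\Phi(\gamma)\|_2^2\le K/N$.*

Let $\mathsf A_k$ be the $N\times N^p$ unfolding of $A_k$, and put $T[G]=\sum_k\mathsf A_k^{\mathsf T}G\mathsf A_k$. By (4) and a singular value decomposition of $G$,

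$$\|T[G]\|\le\|G\|_*/N\le\|G\|_2, \tag{12}$$

where $\|\cdot\|_*$ is the nuclear norm. We have

$$S_v[G]=p^2(I\otimes v^{\otimes(d-2)})^{\mathsf T}\,T[G]\,(I\otimes v^{\otimes(d-2)}),\qquad V(v)=(I\otimes v^{\otimes p})^{\mathsf T}\,\Sigma\,(I\otimes v^{\otimes p}).$$

So Lemma 9(ii) applies to $V$ and $S[G]$. Part (i) applies to $V$, $S[G]$ and $F_G$ tested against unit vectors. In particular, $\bar V$, $\bar S[G]$ and $\bar F_G$ are bounded and Lipschitz in $(a,C,G)$ when $|a|,\|C\|,\|G\|$ are bounded. This holds with the distance $\operatorname{dist}$ on the arguments and the operator norm on the values.

**Lemma 10.** *If $R(\xi)$ is a real or complex symmetric matrix that is $L$-Lipschitz in Frobenius norm, then $\mathbb E\|T[R-\mathbb ER]\|^2\le KL^2\varepsilon_N^2$.*

### 4.2 From the branch to the fixed-point system

Suppose that $\mathcal E=\{\Gamma_\lambda\ge\delta\}$ has probability at least $1-Ke^{-cN}$. On $\mathcal E$, put

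$$u=u_\lambda,\qquad\nu=Yu^d,\qquad P=I-uu^{\mathsf T},\qquad\tilde H=P(\nu I-pYu^{d-2})P+\lambda uu^{\mathsf T}.$$

Then $u$ and $\nu$ are $K/\sqrt N$-Lipschitz in $\xi$ on $\mathcal E$. For $\|Z-Z'\|\le r$ this follows from Lemma 3 and (4), and otherwise from boundedness. Likewise $\tilde H$ is $K$-Lipschitz in Frobenius norm.

Extend these three maps to all $\xi$ by Kirszbraun's theorem. Projecting onto convex sets, we arrange that $|u|\le1$, $|\nu|\le K$ and $\min(\delta,\lambda)I\preceq\tilde H\preceq KI$ everywhere. Almost everywhere on $\mathcal E$, the derivatives of the extensions are those given by the implicit function theorem. Off $\mathcal E$, all quantities below are polynomially bounded in $N$ and $|\xi|$. Their contributions are exponentially small, and we omit them.

**Proposition 11.** *Let $G_z=\mathbb E(\tilde H+zI)^{-1}$ and*

$$\hat\theta_\lambda=(\mu,a,C,G)=(\mathbb E\nu,\ \mathbb Eu,\ N\operatorname{Cov}u,\ G_0).$$

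*Then $\operatorname{Res}(\hat\theta_\lambda)\le K\varepsilon_N$, and (7) holds.*

*Proof.* Evaluate $M_k$ and $f_k$ at $u$, and write $\partial_k=\partial/\partial\xi_k$. By the Poincaré inequality, $\|C\|\le K$, and $\nu$ and $\langle x,u\rangle$ have variance $O(1/N)$. Equation (6d) follows from $|u|=1$ on $\mathcal E$.

*The Dyson equation.* Let $R=(\tilde H+zI)^{-1}$. On $\mathcal E$ we have $\partial_k\tilde H=-pPM_kP+J_k$, where $J_k$ is linear in $(\partial_ku,\partial_k\nu)$ and $\|J_k\|\le K(|\partial_ku|+|\partial_k\nu|)$. Stein's lemma gives

$$\mathbb E[(Zu^{d-2})R]=\mathbb E\sum_k\Big[pM_kRPM_kPR-M_kRJ_kR+(d-2)A_k(u^{d-3},\partial_ku)R\Big].$$

Each of the three sums is invariant under rotations of the coordinates of $\xi$. At a given point, choose coordinates in which $(\partial_ku,\partial_k\nu)=0$ for $k>N+1$. The last two sums then have at most $N+1$ terms, each $O_F(1/N)$ by (4). They are therefore $O_F(1)$.

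By (12), removing the two projections from the first sum also costs $O_F(1)$. Since $\tilde H=\nu I-pZu^{d-2}+O_F(1)$, we obtain

$$I=\mathbb E(\tilde H+zI)R=(\mu+z)G_z-\mathbb E\big[S_u[R]R\big]+O_2(N^{-1/2}).$$

Lemma 10 replaces $S_u[R]$ by $S_u[G_z]$, and Lemma 9(ii) replaces that by $\bar S[G_z]$. The total error is $O_2(\varepsilon_N)$. This proves (7) and the bound for (6a).

*The mean.* Now let $z=0$ and $\eta=u-a$. Differentiating $Yu^p=\nu u$ gives $\partial_ku=RPf_k$ on $\mathcal E$. Define the centered vector

$$\zeta=\sum_k(\xi_kf_k-\partial_kf_k).$$

Since $\partial_lf_k=pM_k\partial_lu$, we have $Zu^p=\zeta+F_{RP}(u)$ on $\mathcal E$. Lemma 10 and (12) give $F_{RP}(u)=F_G(u)+O_{L^2}(\varepsilon_N)$.

The Jacobian of $F_G$ at $u$ is $S_u[G]$ plus the matrix with entries

$$p(d-2)\,\langle e_i\otimes e_j\otimes u^{\otimes(d-3)},\,T[G]u^{\otimes p}\rangle.$$

That matrix is $O_F(1)$. Apply the Poincaré inequality to $F_G(u)-\bar S[G]u$, and use both parts of Lemma 9. This yields $F_G(u)=\bar F_G+\bar S[G]\eta+O_{L^2}(N^{-1/2})$. The eigenvalue equation becomes

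$$\mu u=\lambda\langle x,a\rangle^px+\bar F_G+\bar S[G]\eta+\zeta+O_{L^2}(\varepsilon_N). \tag{13}$$

Taking expectations gives (6c) with error $O(\varepsilon_N)$.

*The covariance.* Center (13) and multiply by $G$. For a deterministic matrix $B$ we have $\mathbb E|B\eta|^2\le\|C\|\,\|B\|_2^2$. The bound for (6a) therefore gives $\eta=G\zeta+O_{L^2}(\varepsilon_N)$. By the divergence identity,

$$\mathbb E\zeta\zeta^{\mathsf T}=\tfrac1N\mathbb EV(u)+p^2\,\mathbb E\sum_{k,l}(M_k\partial_lu)(M_l\partial_ku)^{\mathsf T}.$$

The double sum is again rotation invariant. A singular value decomposition gives coordinates in which $\partial_lu=s_lw_l$ for $l\le N$ and $\partial_lu=0$ otherwise. Here the $w_l$ are orthonormal and $0\le s_l\le K/\sqrt N$. The nuclear norm of the double sum is thus at most

$$\frac KN\sum_{k,l\le N}|M_kw_l|^2=\frac KN\sum_{k\le N}\|M_k\|_F^2\le\frac KN.$$

Hence $\|\mathbb E\zeta\zeta^{\mathsf T}\|\le K/N$ and $N\mathbb E\zeta\zeta^{\mathsf T}=\bar V+O_2(N^{-1/2})$. For any random vectors $y,e$, Cauchy–Schwarz gives

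$$\|\mathbb E\,ye^{\mathsf T}\|_F^2\le\|\mathbb E\,yy^{\mathsf T}\|\;\mathbb E|e|^2. \tag{14}$$

Apply this with $e=\eta-G\zeta$, once for $y=\eta$ and once for $y=G\zeta$. We get $C=G\bar VG+O_2(\varepsilon_N)$. ∎

### 4.3 Proof of Theorem 4

For $(a,C,G)$ in the ranges defining $\mathcal U$, put

$$w=\lambda\langle x,a\rangle^px+\bar F_G,\qquad s(C)=\sqrt{1-\tfrac1N\operatorname{tr}C},\qquad m=|w|/s(C).$$

Define a map by

$$G'=(mI-\bar S[G])^{-1},\qquad C'=G'\bar VG',\qquad a'=s(C')\,w/|w|.$$

Its fixed points, with $\mu=m$, are exactly the solutions of (6) in $\mathcal U$.

In this paragraph, constants depend only on $d$, and $\lambda$ is large. By Section 4.1, $m\ge c\lambda$ and $m$ is $K\lambda$-Lipschitz. So $G'$ and $C'$ are positive semidefinite, with operator norms and Lipschitz constants at most $K/\lambda$. The vector $w/|w|$ is the direction of $x+\bar F_G/(\lambda\langle x,a\rangle^p)$. Hence $|a'-x|\le K/\lambda$, and $a'$ is $K/\lambda$-Lipschitz. We choose $\lambda_0$ so that, for $\lambda\ge\lambda_0$, the map is a $\frac12$-contraction of its domain. We also require that its fixed point satisfy $\mu^*G^*\preceq2I$ and $\langle x,a^*\rangle\ge1-\frac1{24d}$.

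Let $\theta\in\mathcal U$, and allow constants to depend on $\lambda$ again. Equations (6c) and (6d) give $|\mu-m|\le K\operatorname{Res}(\theta)$. Equations (6a), (6b) and (6c) then give the same bound for $G-G'$, $C-C'$ and $a-a'$, in that order. The contraction property implies

$$\operatorname{dist}(\theta,\theta^*_\lambda)\le K\operatorname{Res}(\theta)\qquad(\theta\in\mathcal U). \tag{15}$$

Apply Proposition 11 with $\lambda_2=\lambda$ and $\delta=\lambda/2$, as Lemma 1 and (5) permit. The extension $u$ can be taken $2/(\lambda\sqrt N)$-Lipschitz. Thus $C\preceq4\lambda^{-2}I$ and $G\preceq2\lambda^{-1}I$, and $\hat\theta_\lambda\in\mathcal U$ for large $N$. By (15), $\operatorname{dist}(\hat\theta_\lambda,\theta^*_\lambda)\le K\varepsilon_N$. Since $u=\hat x$ outside an exponentially unlikely event, Gaussian concentration completes the proof. ∎

### 4.4 From a solution to the planted model

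From now on $\Sigma\succeq\kappa I$. The symmetrization of $w\otimes v^{\otimes p}$ has squared norm at least $|w|^2|v|^{2p}/d$, so $V(v)\succeq\frac\kappa d|v|^{2p}I$.

Fix an asymptotic solution $\theta$. By Gaussian regression, the planted tensor with eigenpair $(\nu,v)$ is $Y^\circ=\lambda x^{\otimes d}+Z^\circ$, where

$$Z^\circ=Z'+\Sigma\Big[V(v)^{-1}(y-Z'v^p)\otimes v^{\otimes p}\Big],\qquad y=\nu v-\lambda\langle x,v\rangle^px. \tag{16}$$

Here $Z'$ is a copy of $Z$ independent of $\gamma$. For bounded $\|Z'\|$, $\nu$ and $\lambda$, this formula is $K$-Lipschitz in $(v,\nu,\lambda)$ in Frobenius norm. We may therefore take $\nu$ independent and uniform on $[\mu,\mu+1/N]$ instead of $\nu=\mu$.

Let $\rho$ be the density of $v$ on the sphere. Let $\varphi(v,\nu)$ be the density of the Gaussian vector $Yv^p$ at $\nu v$. The Kac–Rice formula compares the true and planted models through the weight

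$$\ell=\frac{\varphi(v,\nu)\,|\det H(Y^\circ,v)|}{N\rho(v)}.$$

**Lemma 12.** *In the planted model,*

$$\langle y,V(v)^{-1}y\rangle=\tfrac\mu N\operatorname{tr}G+o_{\mathbb P}(1). \tag{17}$$

*If $\Delta(Y^\circ,v)\ge\delta$ with high probability for some $\delta>0$, then $\log\ell\ge-o_{\mathbb P}(N)$.*

*Proof. The quadratic form.* Put $\eta=\gamma-a$, $h=GC^{-1}\eta$ and $U=V(\gamma)h$. In this step, evaluate $M_k$ and $f_k$ at $\gamma$. Since $\mathbb Eh\eta^{\mathsf T}=G/N$, Stein's lemma gives

$$\mathbb EU=\bar F_G+p\,\mathbb E\sum_kf_k\operatorname{tr}(GM_k).$$

By (4), the last term has norm at most $K\|G\|_F/N=O(N^{-1/2})$. The Jacobian of $U$ with respect to $\gamma$ is

$$\nabla U=V(\gamma)GC^{-1}+pN\sum_k\langle f_k,h\rangle M_k+B(\gamma),\qquad B(\gamma)=pN\sum_kf_k(M_kh)^{\mathsf T}.$$

By (4), the middle term has bounded Frobenius norm in mean square. Stein's lemma also gives

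$$\mathbb EB(\gamma)=\bar S[G]+p(d-2)\,\mathbb E\sum_kf_kt_k^{\mathsf T},\qquad\langle t_k,w\rangle=\langle A_k,G\otimes w\otimes\gamma^{\otimes(d-3)}\rangle.$$

The last term has operator norm at most $K\|G\|_F/N$. Because $h$ is affine in $\gamma$, the matrix $B$ is a difference of two functions of the type in Lemma 9(ii). That lemma, (6a) and (6b) now yield

$$\nabla U=\bar VGC^{-1}+\bar S[G]+o(1)=\mu I+o(1)$$

in mean square for $\|\cdot\|_2$. By the Poincaré inequality, $U=\bar F_G+\mu\eta+o_{\mathbb P}(1)$.

Equation (6d) gives $|v-\gamma|=o_{\mathbb P}(1)$. Together with (6c), this shows that $y=\bar F_G+\mu\eta+o_{\mathbb P}(1)$ as well. Hence $V(v)^{-1}y=h+o_{\mathbb P}(1)$. Since $\langle h,\bar F_G+\mu\eta\rangle$ concentrates at $\frac\mu N\operatorname{tr}G$, we obtain (17).

*The densities.* Let $n$ be the density of $\gamma$. Then

$$\log n(\gamma)=-\tfrac12\log\det(2\pi C/N)-\tfrac N2+o_{\mathbb P}(N).$$

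Given $v$, the radius $|\gamma|$ has density $t^{N-1}n(tv)/\rho(v)$. The event that $|\gamma|\le2$ and this density is below $1/N$ at $|\gamma|$ has probability at most $2/N$. As $|\gamma|\to1$, it follows that $\log\rho(v)\le\log n(\gamma)+o_{\mathbb P}(N)$.

By Lemma 9(ii) and (6b), $\|V(v)-G^{-1}CG^{-1}\|_2=o_{\mathbb P}(1)$. Both matrices are uniformly positive definite, so their log-determinants differ by $o_{\mathbb P}(N)$. For fixed $v$, the vector $Zv^p$ has covariance $V(v)/N$. Using (17), we find

$$\log\frac{\varphi(v,\nu)}{\rho(v)}\ge\log\det G-\tfrac12(\mu\operatorname{tr}G-N)-o_{\mathbb P}(N). \tag{18}$$

*The determinant.* Let $X=pZ'v^{d-2}$. For $\Re z\ge0$ and $\Im z\ge2p$, put $R=((\mu+z)I-X)^{-1}$ and $Q=\mathbb E[R\mid\gamma]$. Stein's lemma and Lemma 10 give

$$\|((\mu+z)I-S_v[Q])Q-I\|_2\to0.$$

By (7) and Lemma 9(ii), the same holds in probability with $G_z$ in place of $Q$. Both matrices have operator norm at most $1/\Im z$. Subtracting the two relations and using (12), we get

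$$\Im z\,\|Q-G_z\|_2\le\frac{2p^2}{\Im z}\|Q-G_z\|_2+o_{\mathbb P}(1).$$

Thus $\|Q-G_z\|_2=o_{\mathbb P}(1)$. By the Poincaré inequality, $\frac1N\operatorname{tr}(R-G_z)=o_{\mathbb P}(1)$ too.

Along any subsequence on which $\frac1N\operatorname{tr}\Omega$ converges, the spectral measure of $\mu I-X$ therefore has the same limit in probability. By (16), $H(Y^\circ,v)$ is with high probability a compression of $\mu I-X+O_F(1)$. Interlacing and the Hoffman–Wielandt inequality give it the same limiting measure. Its spectrum lies in $[\delta,K]$ with high probability, so

$$\log\det H(Y^\circ,v)=\int\log s\,\operatorname{tr}\Omega(ds)+o_{\mathbb P}(N).$$

To evaluate the integral, define for real $z\ge0$

$$\psi(z)=(\mu+z)\operatorname{tr}G_z-\tfrac12\operatorname{tr}(G_z\bar S[G_z])-\log\det G_z-N-\int\log(s+z)\operatorname{tr}\Omega(ds).$$

Then $\psi(\infty)=0$. Since $\bar S$ is self-adjoint,

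$$\psi'(z)=\operatorname{tr}\Big[\partial_zG_z\,\big((\mu+z)I-\bar S[G_z]-G_z^{-1}\big)\Big].$$

We have $\|\partial_zG_z\|\le K(1+z)^{-2}$ and $0\preceq G_z^{-1}-zI\preceq LI$. By (7) and dominated convergence, $\psi(0)=o(N)$. Equation (6a) gives $\operatorname{tr}(G\bar S[G])=\mu\operatorname{tr}G-N+o(N)$. Therefore

$$\log\det H(Y^\circ,v)=\tfrac12(\mu\operatorname{tr}G-N)-\log\det G+o_{\mathbb P}(N).$$

Adding this to (18) proves the lemma. ∎

**Proposition 13.** *Suppose that, for some $\delta>0$, with high probability $\Gamma_\lambda(Z^\circ)\ge\delta$ and $v=u_\lambda(Z^\circ)$. Then the coupling (9) exists.*

*Proof.* Let $\mathcal A$ be the set of $(v,\nu,Z^\circ)$ satisfying these two conditions and $\ell\ge e^{-N\epsilon_N}$. By Lemma 12, we can choose $\epsilon_N\to0$ so that $\mathbb P(\mathcal A)\to1$.

For each noise tensor, at most one eigenpair gives a triple in $\mathcal A$, namely the one on the branch. For every Borel set $\mathcal B$, the Kac–Rice formula thus gives

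$$\mathbb P(Z\in\mathcal B)\ge\mathbb E\big[\ell\,\mathbf 1_{\mathcal A}\mathbf 1_{Z^\circ\in\mathcal B}\big]\ge e^{-N\epsilon_N}\,\mathbb P(\mathcal A,\ Z^\circ\in\mathcal B).$$

The law of $Z^\circ$ given $\mathcal A$ therefore has relative entropy $o(N)$ with respect to the law of $Z$. The covariance of $Z$ is at most $I/N$, so Talagrand's inequality gives a coupling with mean squared Frobenius distance $o(1)$. Since $\mathbb P(\mathcal A)\to1$, we can remove the conditioning and keep $\|Z-Z^\circ\|_F=o_{\mathbb P}(1)$. Lemma 3 and (5) then give $|u_\lambda(Z)-v|=o_{\mathbb P}(1)$. ∎

### 4.5 Proof of Theorem 7

We first establish three facts about an arbitrary path, stable or not.

*Fact 1: the coupling exists at $\lambda_2$.* The choice of $\lambda_0$ gives $v\in\mathcal C$ with high probability, and $\frac\mu N\operatorname{tr}G\le2+o(1)$. Using $\Sigma^2\preceq\Sigma$ in (16), and then (17), we get

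$$\|Z^\circ-Z'\|_F\le|V(v)^{-1/2}y|+|V(v)^{-1/2}Z'v^p|\le\sqrt2+1+o_{\mathbb P}(1).$$

By (5), $\|Z^\circ\|\le b$ with high probability. Lemma 1 now verifies the hypothesis of Proposition 13.

*Fact 2: the coupling propagates.* For each $\delta>0$ there is $t_0>0$ with the following property. If (9) holds at $\lambda'$ and $\Gamma_{\lambda'}\ge\delta$ with high probability, then (9) holds at every $\lambda\ge\lambda_1$ in $[\lambda'-t_0,\lambda']$.

Indeed, build both planted models from the same $Z'$ and the same standard Gaussian vector $\xi'$, with $\gamma=a+C^{1/2}\xi'/\sqrt N$. The matrix square root is Lipschitz for $\|\cdot\|_2$ on $\{C\succeq L^{-1}I\}$. By (16) and the coupling at $\lambda'$,

$$\|Z^\circ_\lambda-Z\|_F+|v_\lambda-u_{\lambda'}(Z)|\le K\big(t_0+\omega(\lambda'-\lambda)\big)+o_{\mathbb P}(1).$$

For small $t_0$, this and (5) give $\|Z^\circ_\lambda\|\le b$ with high probability, and Lemma 3 applies. It gives $\Gamma_\lambda(Z^\circ_\lambda)\ge\delta/2$ and identifies the planted eigenvector $v_\lambda$ with $u_\lambda(Z^\circ_\lambda)$. Proposition 13 yields the claim.

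*Fact 3: the coupling identifies the limits.* Suppose that (9) holds and $\Gamma_\lambda\ge\delta$ with high probability. On $\{\Gamma_\lambda\ge\delta\}$, the value, the alignment and the gap are $K/\sqrt N$-Lipschitz in $\xi$. Their Lipschitz extensions concentrate exponentially around deterministic numbers.

By (3) and (9), these numbers are $\mu_\lambda$, $\langle x,a_\lambda\rangle$ and $\bar\Delta(\theta_\lambda)$, up to $o(1)$. For the last one we use that $\Delta(Y^\circ,v)$ is bounded in $L^2$, by (16). Hence (8) holds in probability. If $\mathbb P(\Gamma_\lambda<\delta)$ is exponentially small, it holds almost surely by the Borel–Cantelli lemma.

*(ii) implies (i).* Choose $\delta\le\lambda_2/2$ such that $\liminf_N\bar\Delta(\theta_\lambda)\ge3\delta>0$ along the path. Suppose that (9) holds at $\lambda'$ and that $\Gamma_{\lambda'}\ge\delta$ with high probability. This is true at $\lambda_2$, by Fact 1 and Lemma 1.

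By Fact 3, the gap at $\lambda'$ exceeds $2\delta$ with high probability. By Lemma 3 and (3), the branch continues with gap at least $\delta$ over a further interval whose length does not depend on $\lambda'$. Fact 2 propagates the coupling. Finitely many steps reach $\lambda_1$, which proves (i). The same induction proves (9) at every $\lambda$ of any stable path.

*(i) implies (ii).* By Gaussian isoperimetry, $Z$ lies within Frobenius distance $r$ of $\{\Gamma_{\lambda_1}\ge\delta\}$ with probability $1-Ke^{-cN}$. Lemma 3 and (5) give

$$\mathbb P(\Gamma_{\lambda_1}\ge\delta/2)\ge1-Ke^{-cN}. \tag{19}$$

Proposition 11 supplies $\hat\theta_\lambda$ for each $\lambda\in[\lambda_1,\lambda_2]$, with uniform constants. Take $\Omega$ to be the expected projection-valued spectral measure of $\tilde H$. Replace $C$ by $G\bar VG$, which is uniformly positive definite. This changes $\hat\theta_\lambda$ and all residuals by $o(1)$, so we obtain asymptotic solutions with a common bound.

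Lemma 3 and (14) give the required continuity in $\lambda$, and Section 4.3 gives the condition at $\lambda_2$. We therefore have a path. By (19) and Facts 1 and 2, the coupling exists all along it. Fact 3 then gives $\liminf_N\bar\Delta(\theta_\lambda)\ge\delta/2$, so the path is stable.

Finally, (19) and Fact 3 give the almost sure limits (8). ∎

## Appendix A. Regularity of the branch

*Proof of Lemma 1.* Comparing $\hat x$ with $x$ gives $\langle x,\hat x\rangle^d\ge1-2b/\lambda$. Hence $\langle x,\hat x\rangle\ge1-2b/\lambda$, which gives $\hat x\in\mathcal C$ and the bound on $|\hat x-x|$. At a point $v\in\mathcal C$ with alignment $\alpha$,

$$\Delta(Y,v)\ge\lambda\big(\alpha^d-p(1-\alpha^2)\big)-db\ge\tfrac34\lambda-db\ge\lambda/2.$$

The objective is thus $d\lambda/2$-strongly concave on the geodesically convex set $\mathcal C$, and has at most one critical point there. Replacing $Z$ by $Z'$ changes its gradient by at most $d\|Z-Z'\|$. This gives the Lipschitz bound. ∎

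*Proof of Lemma 3.* Let $u$ be an eigenvector of $Y$ with gap at least $\delta$, where $\|Y\|\le\lambda_2+b$. By (3), there is $r_0>0$ such that, whenever $\|Y'-Y\|\le\epsilon\le r_0$, the objective of $Y'$ is $d\delta/2$-strongly concave on the geodesic ball of radius $r_0$ about $u$. Its gradient at $u$ has norm at most $d\epsilon$.

If $\epsilon<\delta r_0/4$, its maximum over the ball is interior. This maximizer is the only critical point in the ball. It lies within $2\epsilon/\delta$ of $u$ and has gap at least $\delta/2$.

Move the two signal strengths linearly from $\lambda_2$ to $\lambda$ and to $\lambda'$, and apply this observation at each time. The resulting eigenvectors for $Z'$ vary continuously, by local uniqueness. For small $r$, Lemma 1 shows that the first of them is $\hat x(Z')$. They therefore form the branch of $Z'$, and all three claims follow. ∎

## Appendix B. Proofs of Lemmas 9 and 10

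*Proof of Lemma 9.* Put $\eta=u-a$ and $\mathsf m_n=\mathbb E\eta^{\otimes n}$. Let $\mathsf m_n^\gamma$ be the same moment of $\gamma-a$, and let $\mathsf v_n=\sup_{\|A\|_F\le1}\operatorname{Var}\langle A,\eta^{\otimes n}\rangle$. We claim that

$$\mathsf v_n+\|\mathsf m_n-\mathsf m_n^\gamma\|_F^2\le KN^{-\lfloor n/2\rfloor-1}. \tag{20}$$

This is clear for $n\le1$. By Wick's formula, (20) implies $\|\mathsf m_n\|_F^2\le KN^{-\lceil n/2\rceil}$. The Poincaré inequality gives $\mathsf v_n\le\frac KN(\mathsf v_{n-1}+\|\mathsf m_{n-1}\|_F^2)$, which is the induction step for $\mathsf v_n$.

For the moments, let $\tau$ be the Stein kernel of Appendix C. It satisfies $\mathbb E\tau=C/N$ and $\|\tau\|_F^2\le K/N$. Then

$$\mathsf m_n=(n-1)\operatorname{Sym}\Big(\tfrac CN\otimes\mathsf m_{n-2}+\mathbb E\big[\tau\otimes(\eta^{\otimes(n-2)}-\mathsf m_{n-2})\big]\Big).$$

By (14), the expectation on the right has squared Frobenius norm at most $K\mathsf v_{n-2}/N$. The Gaussian moments obey the same recursion without that term. Since $\|C/N\|_F^2\le K/N$, the claim follows.

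Now expand $\phi(a+\eta)$. Each term has the form $\langle\eta^{\otimes j'},T'\eta^{\otimes l'}\rangle$ with $\|T'\|\le K$. With $n=j'+l'$, the rank of $T'$ is at most $N^{\lfloor n/2\rfloor}$, so $\|T'\|_F^2\le KN^{\lfloor n/2\rfloor}$. Together with (20), this proves the first part of (i).

Along a segment in $(a,C)$, the derivative of $\mathbb E\phi(\gamma)$ is

$$\langle\dot a,\mathbb E\nabla\phi\rangle+\tfrac1{2N}\operatorname{tr}(\dot C\,\mathbb E\nabla^2\phi).$$

Both $|\nabla\phi(v)|$ and $\|\nabla^2\phi(v)\|$ are at most $K(1+|v|)^{j+l}$. This proves the second part of (i).

For (ii), the matrix $X=T(I\otimes v^{\otimes l})$ has $\|X\|_F^2\le N|v|^{2l}$, and

$$\sum_i\|(I\otimes e_i\otimes v^{\otimes(j-1)})^{\mathsf T}X\|_F^2\le|v|^{2(j-1)}\|X\|_F^2.$$

Derivatives in the other slots are bounded in the same way. Hence $\sum_i\|\partial_{v_i}\Phi\|_F^2\le KN(1+|v|)^{2(j+l)}$, and the Poincaré inequality gives $\mathbb E\|\Phi(u)-\mathbb E\Phi(u)\|_F^2\le K$. Part (i), tested against unit vectors, gives $\|\mathbb E\Phi(u)-\mathbb E\Phi(\gamma)\|\le K/\sqrt N$. ∎

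*Proof of Lemma 10.* Treating real and imaginary parts separately, assume that $R$ is real. Let $w\in(\mathbb R^N)^{\otimes p}$ be a unit vector. Then $T[e_ie_j^{\mathsf T}]w$ is the $i$th slice of $\frac1N\Sigma(e_j\otimes w)$, so $\sum_{i,j}|T[e_ie_j^{\mathsf T}]w|^2\le1/N$.

Thus the linear map $B\mapsto T[B]w$ has squared Hilbert–Schmidt norm at most $1/N$. Composing it with the Jacobian of $R$ gives $\sum_k|T[\partial_kR]w|^2\le L^2/N$. Hence $\|\sum_kT[\partial_kR]^2\|\le L^2/N$. The matrix Poincaré inequality in dimension $N^p$ concludes the proof. ∎

## Appendix C. Gaussian tools

Besides Stein's lemma and the Gaussian Poincaré, concentration and isoperimetric inequalities, we use the following results. Here $\xi$ and $\xi'$ are independent standard Gaussian vectors.

**Divergence identity** (Nualart, 2006, Section 1.3). For Lipschitz vector-valued maps $f_k(\xi)$, the vector $\zeta=\sum_k(\xi_kf_k-\partial_kf_k)$ is centered, and

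$$\mathbb E\zeta\zeta^{\mathsf T}=\sum_k\mathbb Ef_kf_k^{\mathsf T}+\sum_{k,l}\mathbb E(\partial_lf_k)(\partial_kf_l)^{\mathsf T}.$$

**Stein kernel** (Chatterjee, 2009). If $\eta(\xi)$ is centered and Lipschitz, then $\mathbb E[\eta\,\phi(\eta)]=\mathbb E[\tau\nabla\phi(\eta)]$ for polynomials $\phi$, where

$$\tau=\int_0^1\mathbb E_{\xi'}\big[\nabla\eta(t\xi+\sqrt{1-t^2}\,\xi')\big]\,\nabla\eta(\xi)^{\mathsf T}\,dt.$$

In particular $\|\tau\|\le\operatorname{Lip}(\eta)^2$.

**Matrix Poincaré inequality.** If $\Phi(\xi)$ is Lipschitz with values in real symmetric $n\times n$ matrices, then

$$\mathbb E\|\Phi-\mathbb E\Phi\|^2\le\frac{\pi^2}4\,\mathbb E\Big\|\sum_k\xi'_k\partial_k\Phi\Big\|^2\le K\log(2n)\,\mathbb E\Big\|\sum_k(\partial_k\Phi)^2\Big\|.$$

The first bound is in Pisier (1986). The second is the bound for matrix Gaussian series (Tropp, 2012).

**Transport inequality** (Talagrand, 1996). If $P$ is Gaussian with covariance at most $I/N$, then $W_2^2(Q,P)\le\frac2N\mathrm{KL}(Q\,\|\,P)$ for every law $Q$.

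**Kac–Rice formula** (Azaïs and Wschebor, 2009, Chapter 6). Let $\Sigma$ be nondegenerate, and let $\Psi\ge0$ be a Borel function that vanishes where $\det H=0$. Then

$$\mathbb E\sum_{(\nu,v):\,Yv^p=\nu v}\Psi(v,\nu,Y)=\int_{\mathbb S^{N-1}}\!\int_{\mathbb R}\varphi(v,\nu)\,\mathbb E\big[\Psi\,|\det H(Y,v)|\ \big|\ Yv^p=\nu v\big]\,d\nu\,dv.$$

This is the formula for the field $(v,\nu)\mapsto Yv^p-\nu v$, whose Jacobian at a zero has absolute determinant $|\det H(Y,v)|$.
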